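# SEMI RECURSIVE ESTIMATION OF A CONDITIONAL DISTRIBUTION FUNCTION WITHOUT SMOOTHNESS: SHARP CONSISTENCY THRESHOLDS FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine when the semi recursive kernel estimator of a conditional distribution function can be made consistent at almost every point, for every response law. The kernel is continuous and positive on its support $[0,1]$, the data are stationary and polynomially α-mixing, and the bandwidths may depend on the covariate law. For Gaussian covariates in Hilbert space with a regular spectrum, the answer is given by two exact integral tests.

For eigenvalues $\exp(-\theta k/\log k)$, a suitable bandwidth sequence common to all points exists if and only if $\theta>(\pi^2-9)/18$. The nonrecursive estimator has no such sequence for any $\theta$. Bandwidths depending on the point have a smaller, positive threshold. At or below it, one i.i.d. model defeats all bandwidths that tend to zero and make the denominator converge to one, outside a set of points of arbitrarily small probability.

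*2020 Mathematics Subject Classification.* 62G05, 62G20, 62R10, 28A15.

*Key words and phrases.* Semi recursive estimator, conditional distribution, universal consistency, Gaussian measure, strong mixing.

## 1. INTRODUCTION

Kernel estimation of a conditional distribution function given a functional covariate was studied by Ferraty, Laksaci and Vieu [5]. Amiri, Crambes and Thiam [2] treated recursive functional regression. Bouadjemi [3] considered a semi recursive conditional distribution estimator in which each kernel weight is divided by its expectation, and stated its asymptotic normality under polynomial mixing and a Hölder condition. Merai [11] recently obtained normal limits for real covariates. These results assume regularity in the covariate. In Euclidean space, recursive estimators are consistent almost everywhere without it (Greblicki and Pawlak [7]). We ask how far the Hölder condition of [3] can be removed in infinite dimension.

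The question is tied to differentiation of measures; see Abraham, Biau and Cadre [1], Cérou and Guyader [4], Forzani, Fraiman and Llop [6], and Pestov [12]. Preiss [13] and Preiss, Riss and Tišer [14] constructed Gaussian measures for which the density theorem fails completely. Preiss and Tišer [15] and Tišer [17] obtained positive results for eigenvalues decreasing at least geometrically. The preprint [18] gives a spectral condition for differentiation and, when it fails, a small set that nearly fills some arbitrarily small balls. Differentiation concerns all small radii, whereas a statistician chooses the radii. We know of no earlier necessary and sufficient spectral condition for a good choice to exist.

We give such conditions for regular spectra. The normalization of [3] makes the mean of the numerator a Cesàro average of local averages. With oscillating bandwidths, this average can converge for every response law even when no sequence of constant radii does. Recursion therefore enlarges the class of covariate laws that can be handled with common bandwidths. We also find the exact limit when the bandwidths are chosen separately at each point, as [3] allows.

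Our positive results concern consistency, not normality. Our negative results also exclude a normal limit centred at the true value with a diverging normalization. They apply to these kernel estimators only, since other rules are universally consistent in separable metric spaces [8]. No result of [3] is used.

Section 2 fixes the model. Section 3 states the results and reduces them to lemmas, which are proved in the Appendix.

## 2. MODEL AND NOTATIONS

Let $(\mathcal F,d)$ be a separable semi-metric space with its Borel σ-field. Thus $d$ satisfies the triangle inequality but may vanish off the diagonal. Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary in $\mathcal F\times\mathbb R$, with strong mixing coefficients $\alpha(n)$. Write $\mu$ for the law of $X_1$ and $F^x(y)=P(Y_1\le y\mid X_1=x)$. Points $x$ are taken in the support of $\mu$, which has full measure.

With $K_i=K(d(x,X_i)/a_i)$, the estimator of [3] is $\widehat F^x(y)=\widehat F_N^x(y)/\widehat F_D^x$, where
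$$\widehat F^x_N(y)=\frac1n\sum_{i=1}^n\frac{K_i}{EK_i}H\Big(\frac{y-Y_i}{b_i}\Big),\qquad \widehat F^x_D=\frac1n\sum_{i=1}^n\frac{K_i}{EK_i},$$
and $0/0=0$. The *nonrecursive* estimator uses one pair $(h_n,b_n)$ in place of all $(a_i,b_i)$, $i\le n$. The weights already depend on $\mu$, and we allow the bandwidths to do so.

**Definition 2.1.** A bandwidth sequence is *common* if it consists of positive numbers $a_i\to0$. It is *local* if it consists of positive Borel functions with $a_i(x)\to0$ for each $x$.

It is *admissible at $x$* if $\widehat F_D^x\to1$ in probability when the $X_i$ are independent. It is *admissible* if this holds for $\mu$-a.e. $x$.

Admissibility at $x$ is the conclusion of Lemma 3.5 of [3]. For bounded $K$, it follows from $n^{-2}\sum_{i\le n}1/EK_i\to0$ by Chebyshev's inequality.

All our counterexamples have the following form. For a Borel set $A$, the model $P_A$ consists of i.i.d. copies of $(X,\eta-1_A(X))$, where $X\sim\mu$ and $\eta$ is an independent standard normal variable. In this model $F^x(y)=\Phi(y+1_A(x))$, which is smooth in $y$.

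Finally, put
$$T_rf(x)=\frac{\int K(d(x,z)/r)f(z)\,\mu(dz)}{\int K(d(x,z)/r)\,\mu(dz)},$$
$$\tau_{\rm com}(A)=\liminf_{r\to0}\int T_r1_A\,d\mu,\qquad \tau_{\rm loc}(A)=\int\liminf_{r\to0}T_r1_A\,d\mu .$$
The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants.

## 3. THE MAIN RESULTS

We assume throughout:

**(A1)** $K$ is continuous and positive on $[0,1]$ and vanishes on $(1,\infty)$. $H$ is a distribution function, and $0<b_i\to0$.

**(A2)** $\alpha(n)=O(n^{-a})$ for some $a>0$.

Call a bandwidth sequence *universal* if the following holds for every such process with covariate law $\mu$, and every such $H$ and $(b_i)$. For $\mu$-a.e. $x$, almost surely, $\widehat F_D^x\to1$ and $\widehat F^x(y)\to F^x(y)$ at all continuity points of $F^x$. No bound on joint small-ball probabilities is imposed.

**Theorem 3.1.** *Fix either the common or the local class of bandwidths, and let $\tau$ be the corresponding set function. The following are equivalent.*

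*(i) For each Borel set $A$, some admissible sequence in the class, possibly depending on $A$, gives $\widehat F^x(0)\to F^x(0)$ in $P_A$-probability for a.e. $x$.*

*(ii) $\sup\{\tau(A):\mu(A)\le\varepsilon\}\to0$ as $\varepsilon\to0$.*

*(iii) The class contains a universal sequence.*

*Proof.* Clearly (iii) implies (i). Under (i), Lemma 3.2 gives $n^{-1}\sum_{i\le n}T_{a_i}1_A\to1_A$ a.e. Hence $\tau(A)\le\mu(A)$, which gives (ii). Lemmas 3.3 and 3.4 show that (ii) implies (iii). □

**Lemma 3.2.** *If $(a_i)$ is admissible at $x$, then under $P_A$*
$$E\widehat F^x(0)=\tfrac12+\big(\Phi(1)-\tfrac12\big)\frac1n\sum_{i=1}^nT_{a_i}1_A(x)+o(1).$$

**Lemma 3.3.** *Under (ii), the class contains a sequence with two properties. For a.e. $x$, $EK_i\ge1/\log i$ eventually. For every bounded Borel $f$, $n^{-1}\sum_{i\le n}T_{a_i}f\to f$ a.e.*

**Lemma 3.4.** *A sequence with these two properties is universal.*

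Now let $\mathcal F$ be a Hilbert space with its norm distance, and let $\mu$ be centred Gaussian with infinitely many covariance eigenvalues $\lambda_k>0$. For $t\ge1$ set
$$u_k=\frac{t\lambda_k}{1+t\lambda_k},\qquad p_k=u_k(1-u_k),\qquad V(t)=\sum_kp_k^2.$$
We call the spectrum *regular* if

**(A3)** $\sum_kp_k\le CV(t)$ for all $t\ge1$.

Since $p_k\asymp\min(t\lambda_k,1/(t\lambda_k))$, this holds for polynomial and geometric decay. With $g(v)=(v-1-\log v)/2$, define
$$I(t)=\sum_kg(1-p_k),\qquad J(t)=\inf_{\sigma_k>0}\ \max\Big\{\sum_kg(\sigma_k),\ \sum_kg(u_k^2\sigma_k+1-u_k)\Big\}.$$
Informally, $I$ measures how atypical the neighbours of a typical curve are. In $J$, the curve itself may be atypical at the chosen scale, and the two costs are balanced. We say that $\Lambda\in\{I,J\}$ *passes the test* if
$$\int_1^\infty\exp\Big(-\Lambda(t)-C\sqrt{\Lambda(t)}\Big)\frac{dt}t=\infty\quad\text{for every }C>0. \tag{3.1}$$

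**Theorem 3.5.** *Let $\mu$ be Gaussian as above, and assume (A1)–(A3).*

*(a) A universal common sequence exists if and only if $I$ passes the test.*

*(b) A universal local sequence exists if and only if $J$ passes the test.*

*(c) If $J$ fails the test, there are $\delta>0$ and sets $A$ of arbitrarily small measure with the following property. Under $P_A$, for a.e. $x\notin A$, every sequence admissible at $x$ satisfies*
$$\liminf_n\big(E\widehat F^x(0)-F^x(0)\big)\ge\delta .$$

*(d) If $I(t)\to\infty$, then for each common sequence $h_n$ the nonrecursive estimator is inconsistent, on a set of positive measure, in some model $P_A$. The same holds for $\widehat F$ with any nonincreasing admissible common sequence.*

Writing $p=u(1-u)$, define
$$\theta_{\rm com}=\frac{\pi^2-9}{18},\qquad \theta_{\rm loc}=\inf_{\sigma(\cdot)>0}\max\Big\{\int_0^1g(\sigma(u))\frac{du}p,\ \int_0^1g(u^2\sigma(u)+1-u)\frac{du}p\Big\}.$$
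Here $\theta_{\rm com}\approx0.048$. A quadrature, not used in the proofs, gives $\theta_{\rm loc}\approx0.026$.

**Corollary 3.6.** *We have $0<\theta_{\rm loc}<\theta_{\rm com}$. If $\lambda_k=\exp(-\theta k/\log k)$ for large $k$, then (d) applies for every $\theta>0$, and:*

| Range of $\theta$ | Universal common sequence | Universal local sequence |
|---|---|---|
| $\theta>\theta_{\rm com}$ | exists | exists |
| $\theta_{\rm loc}<\theta\le\theta_{\rm com}$ | none | exists |
| $\theta\le\theta_{\rm loc}$ | none | none, and (c) applies |

*Part (c) also applies when $\lambda_k\asymp k^{-b}$ with $b>1$, and so to Brownian motion in $L^2[0,1]$.*

*Proof of Theorem 3.5 and Corollary 3.6.* Parts (a) and (b) follow from Theorem 3.1 and Lemmas 3.7 and 3.8. Part (c) follows from Lemmas 3.2 and 3.8, and (d) is Lemma 3.9.

Insert the expansions of Lemma 3.10 in (3.1) and put $y=\log\log t$. With $\theta_*$ the relevant threshold, the integrand becomes
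$$\exp\{(1-\theta_*/\theta)y-C\sqrt{\theta_*y/\theta}+O(\log y)\}.$$
The integral diverges for every $C$ exactly when $\theta>\theta_*$. For polynomial decay, $J\asymp V\asymp t^{1/b}$ by Lemma 4.1, so $J$ fails the test. □

**Lemma 3.7.** *Assume (A3). If $I$ passes the test, (ii) holds for $\tau_{\rm com}$. If $J$ passes, it holds for $\tau_{\rm loc}$.*

**Lemma 3.8.** *Assume (A3). If $I$ fails the test, there are $\delta>0$ and sets $A$ of arbitrarily small measure with $\tau_{\rm com}(A)\ge\delta$. If $J$ fails, there are such $\delta$ and $A$ with $\liminf_{r\to0}T_r1_A\ge\delta$ a.e.*

**Lemma 3.9.** *Under (A3), assertion (d) holds.*

**Lemma 3.10.** *We have $0<\theta_{\rm loc}<\theta_{\rm com}$. If $\lambda_k=\exp(-\theta k/\log k)$ for large $k$, then (A3) holds and*
$$I(e^s)=\frac{\theta_{\rm com}}\theta\log s+O(\log\log s),\qquad J(e^s)=\frac{\theta_{\rm loc}}\theta\log s+O(\log\log s).$$

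**Remark 3.11.** Take $K=1_{[0,1]}$. Lemmas 3.3, 3.7 and 3.8 show that, under (A3), every Borel set has upper density one at almost all of its points if and only if $J$ passes the test.

## 4. APPENDIX

*Proof of Lemma 3.2.* The variable $\widehat F_D^x$ is nonnegative, has mean one and tends to one in probability. Hence it tends to one in $L^1$. Since $|\widehat F_N^x-\widehat F^x|\le|\widehat F_D^x-1|$, it suffices to compute $E\widehat F_N^x(0)$. Now $E[H(-Y_i/b_i)\mid X_i]$ depends only on $1_A(X_i)$, and it differs from $\Phi(1_A(X_i))$ by a uniform $o(1)$. □

*Proof of Lemma 3.3.* Condition (ii) is a weak form of Stone's domination condition [16]. We first strengthen it by the convexity argument of Mazur's lemma.

*Step 1: averaging radii.* Let $\mathcal R_\delta$ be the set of constants in $(0,\delta)$ in the common case, and of Borel functions with values in $(0,\delta)$ in the local case. For $\rho\in\mathcal R_\delta$, write
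$$T_{\rho(x)}f(x)=\int k_\rho(x,z)f(z)\mu(dz),\qquad w_\rho(z)=\int k_\rho(x,z)\mu(dx).$$
Then
$$\inf_{\rho\in\mathcal R_\delta}\int_Aw_\rho\,d\mu\le\tau(A). \tag{4.1}$$
This is immediate in the common case. In the local case, $r\mapsto T_r1_A(x)$ is right-continuous by (A1). Enumerate the rationals of $(0,\delta)$, and let $\rho(x)$ be the first with $T_{\rho(x)}1_A(x)<\liminf_{r\to0}T_r1_A(x)+\varepsilon$. Integrating and letting $\varepsilon\to0$ proves (4.1).

We claim that $1$ belongs to the closed convex hull of $\{w_\rho:\rho\in\mathcal R_\delta\}$ in $L^1(\mu)$. Otherwise the Hahn–Banach theorem gives $|f|\le1$ and $c>0$ with $\int f(w_\rho-1)d\mu\ge c$ on $\mathcal R_\delta$. Choose a Lipschitz function $|f_0|\le1$ with $\|f-f_0\|_1\le\varepsilon^2$. The set $A=\{|f-f_0|>\varepsilon\}$ has measure at most $\varepsilon$. For $\rho\in\mathcal R_{\delta'}$ with $\delta'<\delta$,
$$c\le\varepsilon+\varepsilon^2+2\int_Aw_\rho\,d\mu+\delta'\,{\rm Lip}(f_0).$$
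By (4.1), letting $\delta'\to0$ gives $c\le\varepsilon+\varepsilon^2+2\tau(A)$. This contradicts (ii) for small $\varepsilon$.

We can therefore choose finite lists $\rho_{l,1},\dots,\rho_{l,m_l}\in\mathcal R_{1/l}$, with repetitions allowed, such that $\bar w_l=m_l^{-1}\sum_qw_{\rho_{l,q}}\to1$ in $L^1$. Let $S_l$ be the Markov operator with kernel $s_l=m_l^{-1}\sum_qk_{\rho_{l,q}}$.

*Step 2: one subsequence for all functions.* For a Borel set $B$ and a bounded Lipschitz $f_0$,
$$\limsup_l\iint|1_B(x)-1_B(z)|\,s_l(x,z)\,\mu(dx)\mu(dz)\le2\|1_B-f_0\|_1.$$
The left side is therefore zero.

We construct increasing finite Borel partitions $\mathcal P_j$ and increasing indices $l_j$, starting from the trivial partition. Given $\mathcal P_j$, choose $l_j$ so that $\|\bar w_{l_j}-1\|_1\le2^{-j}$, and so that pairs $(x,z)$ in different cells have mass at most $2^{-j}$ under $s_{l_j}\,\mu\otimes\mu$. Approximate $s_{l_j}$ within $2^{-j}$ in $L^1(\mu\otimes\mu)$ by a finite linear combination of indicators of rectangles. Let $\mathcal P_{j+1}$ be generated by $\mathcal P_j$, the sides of these rectangles, and the $j$th member of a countable base.

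For $|f|\le1$, put $f_j=E_\mu[f\mid\mathcal P_j]$. The construction gives
$$\|S_{l_j}(f-f_{j+1})\|_1\le2^{1-j},\qquad\|S_{l_j}f_j-f_j\|_1\le2^{1-j}.$$
By Jensen's inequality,
$$\|S_{l_j}(f_{j+1}-f_j)\|_2^2\le\int(f_{j+1}-f_j)^2\bar w_{l_j}d\mu\le\|f_{j+1}-f_j\|_2^2+2^{2-j}.$$
All three bounds are summable, and $f_j\to f$ a.e. by martingale convergence. Hence $S_{l_j}f\to f$ a.e. Relabel this subsequence as $(S_l)$.

*Step 3: the bandwidths.* Put $N_1=0$. For $N_l<i\le N_{l+1}$, let $a_i$ run cyclically through the $l$th list. Take $N_{l+1}-N_l$ to be a positive multiple of $m_l$, so large that $N_{l+1}\ge(l+1)m_{l+1}$ and
$$\mu\Big\{x:\min_qEK\big(d(x,X_1)/\rho_{l+1,q}(x)\big)<1/\log N_{l+1}\Big\}\le2^{-l}.$$
The Borel–Cantelli lemma gives the first property. Over a complete cycle, $T_{a_i}f$ averages to $S_lf$. An incomplete cycle has relative weight at most $1/l$. This gives the second property. □

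*Proof of Lemma 3.4.* Fix $x$ at which the first property holds, and the second holds for all functions $z\mapsto F^z(q)$, $q\in\mathbb Q\cup\{\infty\}$. Put $Z_i=K_i1_{\{Y_i\le q\}}/EK_i$. Then $0\le Z_i\le C_x\log(i+1)$ and $n^{-1}\sum_{i\le n}EZ_i\to F^x(q)$.

The inequality $|{\rm cov}(Z_i,Z_j)|\le4\alpha(|i-j|)\|Z_i\|_\infty\|Z_j\|_\infty$ of [9] gives ${\rm var}(n^{-1}\sum_{i\le n} Z_i)=O(n^{-a'})$ for some $a'>0$. Thus $n^{-1}\sum_{i\le n} Z_i\to F^x(q)$ almost surely along $n=m^k$, for any fixed integer $k>1/a'$. The partial sums are nondecreasing, so the whole sequence converges. The case $q=\infty$ gives $\widehat F_D^x\to1$.

For rationals $q<y<q'$,
$$1_{\{Y_i\le q\}}-o(1)\le H((y-Y_i)/b_i)\le1_{\{Y_i\le q'\}}+o(1),$$
with deterministic errors. Average these inequalities with weights $K_i/EK_i$, and let $q,q'\to y$. □

### Gaussian preliminaries

From now on, $x_k$ is the $k$th coordinate of $x$ in the eigenbasis, divided by $\sqrt{\lambda_k}$. Thus $\mu=\bigotimes N(0,1)$. Put $D=\sum u_k^2$, so that $D\ge V$ and $D\to\infty$ as $t\to\infty$.

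We have $du_k/d\log t=p_k$, and $\log u_k$ and $\log p_k$ are 1-Lipschitz in $\log t$. By (A3), the indices with $p_k<1/(2C)$ contribute at most half of $V$. Hence
$$\sum p_k^q\asymp V\quad\text{for each fixed }q\ge1. \tag{4.2}$$

**Lemma 4.1.** *For $\Lambda\in\{I,J\}$ and $t\ge1$, there are $\kappa\ge0$ and $\sigma_k\in[1,1/u_k]$ such that, with $v_k=u_k^2\sigma_k+1-u_k$ and $\gamma_k=1/v_k-1$,*
$$1-1/\sigma_k=\kappa u_k^2\gamma_k,\qquad\sigma_k-1\le Cp_k,\qquad\gamma_k\asymp p_k,\qquad\sum g(v_k)=\Lambda\asymp V.$$
*For $\Lambda=I$, we have $\kappa=0$ and $\sigma_k=1$. For $\Lambda=J$, we have $\kappa\asymp1$ and $\sum g(\sigma_k)=J$. Both $I$ and $J$ are continuous.*

*Proof.* For $\kappa\ge0$, let $\sigma$ minimize the strictly convex function $g(\sigma)+\kappa g(u^2\sigma+1-u)$. The signs of the derivative at $1$ and $1/u$ show that $1\le\sigma<1/u$. Hence $3/4\le1-p\le v<1$.

The stationarity equation is $1-1/\sigma=\kappa u^2\gamma$. Together with $\gamma v=1-v=p-u^2(\sigma-1)$, it gives $\gamma=p/(v+\kappa u^4\sigma)$. Therefore
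$$\frac p{1+\kappa}\le\gamma\le\frac p{3/4+\kappa u^4},\qquad\kappa u^2\gamma\le\sigma-1\le\kappa\gamma .$$
Put $Q_1(\kappa)=\sum g(\sigma_k)$ and $Q_2(\kappa)=\sum g(v_k)\asymp\sum\gamma_k^2$. Taking $\kappa=0$ settles the case $\Lambda=I$. For $\kappa>0$, these bounds and (4.2) give
$$\frac{cV}{(1+\kappa)^2}\le Q_2\le C\kappa^{-1/4}V,\qquad Q_1\le C\kappa^2V,$$
and $Q_1\ge c\sum p_k^6\ge cV$ when $\kappa\ge1$.

By continuity, $Q_1=Q_2$ for some $\kappa$ in a fixed compact subset of $(0,\infty)$. For every $\kappa$, coordinatewise minimality gives
$$(Q_1+\kappa Q_2)/(1+\kappa)\le J\le\max(Q_1,Q_2). \tag{4.3}$$
Thus $J=Q_1=Q_2$ at the balancing value. Also, $J$ is the maximum of the left side of (4.3) over that compact set, and so is continuous. □

For the chosen $\Lambda$, set
$$\pi_t=\bigotimes N(0,\sigma_k),\qquad\nu_t=\bigotimes N(0,v_k).$$
If $\sum|s_k-1|<\infty$, the density $w$ of $\bigotimes N(0,s_k)$ with respect to $\mu$ satisfies
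$$\log w=\tfrac12\sum[(1-1/s_k)x_k^2-\log s_k].$$
Under $w\mu$, this has mean $\sum g(s_k)$ and variance $\frac12\sum(s_k-1)^2$. For two such densities, Gaussian integration and Fatou's lemma give
$$\int ww'\,d\mu\le\prod\big(1-(s_k-1)(s_k'-1)\big)^{-1/2}, \tag{4.4}$$
provided all the bases are positive.

As in [18], we compare balls with Gaussian averages. Let
$$G_t(x,\cdot)=\bigotimes N(u_kx_k,1-u_k).$$
This law is proportional to $e^{-t\|x-z\|^2/2}\mu(dz)$, and $\pi_tG_t=\nu_t$. Write $Z_k=u_kx_k+\sqrt{1-u_k}\,\zeta_k$, with $\zeta_k$ independent standard normal. Then
$$W:=t\|x-Z\|^2=\sum u_k\big(\zeta_k-\sqrt{1-u_k}\,x_k\big)^2,\qquad EW=\sum(u_k+p_kx_k^2).$$
With $R=tr^2$, we obtain
$$T_r1_A(x)=\frac{E[\omega1_A(Z)]}{E\omega},\qquad\omega=\sqrt D\,K\big(\sqrt{W/R}\big)e^{(W-R)/2}. \tag{4.5}$$
Define $r(t,x)^2=t^{-1}\sum(u_k+p_kx_k^2)$, and define $r_t$ by replacing $x_k^2$ with $\sigma_k$. Then $r_t\to0$. The function $r(t,x)$ decreases continuously to zero, and so does $r_t$ when $\Lambda=I$.

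**Lemma 4.2.** *Let $W=\sum u_k(\zeta_k+c_k)^2$ be integrable, with arbitrary $u_k\in[0,1]$ and $D=\sum u_k^2\ge4$. For $R>0$, define $\omega$ by (4.5). Then $E\omega\le C$.*

*For each $M>1$ there is $\delta>0$ with the following properties. If*
$$D\ge1/\delta,\qquad\sum u_k^2c_k^2\le MD,\qquad|EW-R|\le M\sqrt D,$$
*then $E\omega\ge\delta$. If, in addition, $L=\sum[\beta_k(\zeta_k^2-1)+\beta_k'\zeta_k]$ has variance one, $\sup|\beta_k|\le\delta$ and $|{\rm corr}(L,W)|\le1-1/M$, then $E[\omega1_{\{L>M\}}]\ge\delta$.*

*Proof.* Put $\widetilde W=(W-R)/\sqrt D$ and $\Psi(\xi,\xi')=Ee^{i\xi\widetilde W+i\xi'L}$. When no $L$ is given, use an independent standard normal variable. For real $a,b$,
$$Ee^{ia\zeta^2+ib\zeta}=(1-2ia)^{-1/2}\exp\{-b^2/(2-4ia)\}, \tag{4.6}$$
which has modulus at most $(1+4a^2)^{-1/4}$. Use the inequalities $1+2a^2\le(1+4(a+b)^2)(1+4b^2)$ and $1+yu^2\ge(1+y)^{u^2}$ for $y\ge0$. They give
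$$|\Psi(\xi,\xi')|\le e^{\xi'^2/2}(1+2\xi^2/D)^{-D/4}\le e^{\xi'^2/2}(1+\xi^2/2)^{-1}. \tag{4.7}$$
Let $\chi(w)=\frac12\sqrt De^{\sqrt Dw/2}1_{\{w\le0\}}$, so that $\omega\asymp\chi(\widetilde W)$. Fourier inversion gives
$$E[\chi(\widetilde W)e^{i\xi'L}]=\frac1{2\pi}\int\frac{\Psi(\xi,\xi')}{1-2i\xi/\sqrt D}\,d\xi. \tag{4.8}$$
Taking $\xi'=0$ proves $E\omega\le C$.

Suppose the last assertion fails for a sequence $\delta\to0$. Along a subsequence, the mean and covariance matrix of $(\widetilde W,L)$ converge. The limiting matrix is nonsingular, because $2\le{\rm var}\,\widetilde W\le2+4M$ and the correlation is bounded away from $\pm1$. The coefficients of the $\zeta_k^2$ tend uniformly to zero. Expanding the logarithm of (4.6) shows that $\Psi$ converges to the corresponding Gaussian characteristic function. Let $f>0$ be the density of this Gaussian law.

By (4.7), the right side of (4.8) tends to $\int e^{i\xi'l}f(0,l)\,dl$. Thus the measures $E[\chi(\widetilde W);L\in\cdot]$ converge weakly to $f(0,l)\,dl$. This limit charges $(M,\infty)$, a contradiction. The lower bound for $E\omega$ follows by taking $L$ independent. □

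**Lemma 4.3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $t$ and all Borel sets $A$,*
$$\int T_{r_t}1_A\,d\pi_t\le\varepsilon+C_\varepsilon\nu_t(A).$$

*Proof.* Take $R=tr_t^2$. Under $\pi_t$, the quantity $EW-R=\sum p_k(x_k^2-\sigma_k)$ is centred with variance $O(D)$, and $\sum u_k^2x_k^2$ has mean $O(D)$. By Lemma 4.2, the denominator of (4.5) is at least some $\delta_\varepsilon>0$ outside a set of $\pi_t$-measure $\varepsilon$. It remains to bound $E[\omega1_A(Z)]$ when $X\sim\pi_t$ and $Z\sim G_t(X,\cdot)$.

Given $Z$, the coordinates of $X$ are independent normal variables with variances $\sigma_k(1-u_k)/v_k$. Conditionally, $W$ therefore has the form in Lemma 4.2, with coefficients $u_k'=u_k\sigma_k/v_k$. Since $1\le\sigma_k\le1/u_k$, we have $u_k\le u_k'\le1$. Hence $E[\omega\mid Z]\le C$, and $E[\omega1_A(Z)]\le C\nu_t(A)$. □

### Proofs of Lemmas 3.7–3.10

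*Proof of Lemma 3.7.* Suppose first that $V$ is bounded along a sequence $t\to\infty$, and take $\Lambda=I$. Along this sequence, (4.4) gives $\nu_t(A)\le C\mu(A)^{1/2}$. Lemma 4.3 proves (ii) for $\tau_{\rm com}$, and $\tau_{\rm loc}\le\tau_{\rm com}$ by Fatou's lemma.

Otherwise $\Lambda\to\infty$, where $\Lambda$ is the function that passes the test. We use the truncated second moment method for likelihood ratios; see [10]. Let
$$\Sigma_m=\{s\ge0:m-1<\Lambda(e^s)\le m\}.$$
These sets are bounded and escape to infinity. For each $j$ there are arbitrarily large $m$ for which $\Sigma_m$ has Lebesgue measure at least $e^{m+j\sqrt m}$. Indeed, otherwise (3.1) would converge for $C=j+1$.

Choose such an $m=m_j\to\infty$. A maximal $m$-separated subset of $\Sigma_m$ has $N\ge e^{m+j\sqrt m}/(2m)$ points. Let $\mathcal T_j$ be the set of their exponentials. We claim that
$$N^{-1}\sum_{t\in\mathcal T_j}\pi_t\to\mu,\qquad N^{-1}\sum_{t\in\mathcal T_j}\nu_t\to\mu \tag{4.9}$$
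in total variation.

Let $w_t$ denote the densities of either family. Since $p_k(t)\le e^{-|\log(t\lambda_k)|}$, distinct $t,t'\in\mathcal T_j$ satisfy
$$\sum p_k(t)p_k(t')\le e^{-m/2}\sum\big(p_k(t)+p_k(t')\big)\le Cme^{-m/2}.$$
By (4.4), $\int w_tw_{t'}d\mu\le1+o(1)$ uniformly.

Under $w_t\mu$, the variable $\log w_t$ has mean at most $m$ and variance $O(m)$. Hence $\tilde w_t=w_t1_{\{\log w_t\le m+j\sqrt m/2\}}$ satisfies $\|w_t-\tilde w_t\|_1\le C/j^2$. Under $\mu$, the average of the $\tilde w_t$ has mean $1-o(1)$ and second moment at most
$$N^{-1}e^{m+j\sqrt m/2}+1+o(1)=1+o(1).$$
This proves (4.9).

If $\Lambda=I$, then $\pi_t=\mu$, and averaging Lemma 4.3 over $\mathcal T_j$ gives $\tau_{\rm com}(A)\le\varepsilon+C_\varepsilon\mu(A)$.

If $\Lambda=J$, put $f_\delta=\inf_{r<\delta}T_r1_A$. For large $t$, Lemma 4.3 gives $\int f_\delta\,d\pi_t\le\varepsilon+C_\varepsilon\nu_t(A)$. Average over $\mathcal T_j$, apply both limits in (4.9), and let $\delta\to0$. This gives $\tau_{\rm loc}(A)\le\varepsilon+C_\varepsilon\mu(A)$. □

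*Proof of Lemma 3.8.* Suppose that (3.1) converges for $\Lambda$ with $C=C_0$. Then $V\to\infty$, because $\Lambda\asymp V$ and $\log V$ is Lipschitz in $\log t$.

*Step 1: the set.* Divide a half-line of values of $s=\log t$ into consecutive intervals $\Delta_j$ of the form $[s,s+1/V(e^s))$. Choose $\log t_j\in\Delta_j$ at which $\exp(-\Lambda-C_0\sqrt\Lambda)$ is at most its average over $\Delta_j$. Since $V\le Ce^{\sqrt\Lambda}$, the numbers
$$B_j=\Lambda(t_j)+(C_0+1)\sqrt{\Lambda(t_j)}$$
satisfy $\sum e^{-B_j}<\infty$. Put
$$\ell_j=\log\frac{d\nu_{t_j}}{d\mu},\qquad A_j=\{\ell_j\ge B_j\},\qquad A=\bigcup_{j\ge j_0}A_j.$$
By Markov's inequality $\mu(A_j)\le e^{-B_j}$, so $\mu(A)\to0$ as $j_0\to\infty$. No constant below depends on $j_0$.

*Step 2: good centres.* In this step all coefficients are evaluated at $t_j$. Consider the conditions
$$\sum u_k^2x_k^2\le MD,\qquad\sum p_k^2x_k^2\le MV,\qquad\sum p_k^4x_k^2\ge V/M. \tag{4.10}$$
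For $q_k\in[0,1]$ we have $E_\mu\exp(\frac14\sum q_kx_k^2)\le\exp(\frac12\sum q_k)$. Thus each of the first two conditions fails with probability at most $e^{-(M/4-1/2)V}$. By (4.2), the third fails with probability at most
$$e^V\prod(1+2Mp_k^4)^{-1/2}\le e^V(1+2M)^{-cV}.$$
For a large fixed $M$, these bounds are at most $e^{-B_j}$. Hence a.e. $x$ satisfies (4.10) for all large $j$.

Next, $\ell_j(z)$ is a constant minus $\frac12\sum\gamma_kz_k^2$, and its mean under $\nu_{t_j}=\pi_{t_j}G_{t_j}$ is $\Lambda$. Therefore
$$G_{t_j}\ell_j(x)=\Lambda-\tfrac12\sum\gamma_ku_k^2(x_k^2-\sigma_k).$$
We need the further condition
$$G_{t_j}\ell_j(x)\ge\Lambda-M\sqrt V. \tag{4.11}$$
If $\Lambda=I$, it fails with $\mu$-probability at most $C/M^2$, by Chebyshev's inequality.

If $\Lambda=J$, put $\psi_j=\log(d\pi_{t_j}/d\mu)$. The identities of Lemma 4.1 give
$$G_{t_j}\ell_j=J-(\psi_j-J)/\kappa.$$
Since $\mu(\psi_j\ge B_j)\le e^{-B_j}$ and $\kappa\asymp1$, a.e. $x$ satisfies (4.11) for all large $j$, provided $M$ is large.

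*Step 3: neighbours of a good centre.* Let $x$ satisfy (4.10) and (4.11), let $\log t\in\Delta_j$, and suppose
$$t\,|r^2-r(t,x)^2|\le M\sqrt{D(t)}. \tag{4.12}$$
We show that $T_r1_{A_j}(x)\ge\delta>0$ for large $j$, uniformly in these choices.

Keep $\gamma_k$ at $t_j$, evaluate $u_k,p_k$ at $t$, and let $Z\sim G_t(x,\cdot)$. Conditions (4.10) persist up to constants, and $\gamma_k\asymp p_k$. Since $|u_k(t)-u_k(t_j)|\le Cp_k/V$,
$$|E\ell_j(Z)-G_{t_j}\ell_j(x)|\le\frac CV\sum p_k^2(1+x_k^2)\le C.$$
Thus $E\ell_j(Z)\ge B_j-C\sqrt V$.

Put $U=\sum\gamma_kZ_k^2$. For every real $q$,
$${\rm var}(U-qW)=2\sum\big(\gamma_k(1-u_k)-qu_k\big)^2+4\sum u_k^2(1-u_k)x_k^2(\gamma_k+q)^2.$$
For $q\le0$, the first sum is at least $c\sum p_k^4\ge cV$. For $q\ge0$, the second is at least $c\sum p_k^4x_k^2\ge cV$. Also ${\rm var}\,U\le CV$. Hence ${\rm var}\,\ell_j(Z)\asymp V$, and the correlation of $\ell_j(Z)$ with $W$ is bounded away from $\pm1$.

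Let $L$ be $\ell_j(Z)$, centred and scaled to variance one. Its quadratic coefficients are $O(V^{-1/2})$. Lemma 4.2, applied with a sufficiently large constant, gives $E[\omega1_{A_j}(Z)]\ge c$ and $E\omega\le C$. The claim follows from (4.5).

*Step 4: conclusion.* Let $\Lambda=J$. Every small radius equals $r(t,x)$ for some large $t$, and (4.12) is then automatic. Hence $\liminf_{r\to0}T_r1_A(x)\ge\delta$ for a.e. $x$.

Let $\Lambda=I$. Every small radius equals some $r_t$. Condition (4.12) then reads $|\sum p_k(x_k^2-1)|\le M\sqrt D$, and fails with probability at most $2/M^2$. For large $M$ and $j$, conditions (4.10)–(4.12) hold together on a set of measure at least $1/2$. Hence $\tau_{\rm com}(A)\ge\delta/2$. □

*Proof of Lemma 3.9.* Take $\Lambda=I$ and put $A(t)=\{\log(d\nu_t/d\mu)\ge I(t)/2\}$. Then $\mu(A(t))\le e^{-I(t)/2}\to0$. If $t\to\infty$ and $t'/t\to1$, the variable $\log(d\nu_t/d\mu)$ has mean $I(t)+o(V)$ and variance $O(V)$ under $\nu_{t'}$. So $\nu_{t'}(A(t))\to1$. Lemma 4.3, applied to the complement, gives
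$$\int T_{r_{t'}}1_{A(t)}\,d\mu\to1. \tag{4.13}$$

For the nonrecursive estimator, write $h_n=r_{t_n}$. Let $A$ be the union of the $A(t_n)$ along a subsequence so sparse that $\mu(A)\le1/4$. Along a further subsequence, $T_{h_n}1_{A^c}\to0$ a.e.

Fix such an $x\notin A$, and let $N$ be the number of observations within distance $h_n$ of $x$. Given their indices, these observations have the law $\mu$ conditioned on the closed ball. Each has normalized weight at most $C/N$. The expected total weight of $A^c$ is therefore at most $CT_{h_n}1_{A^c}(x)$. Along the subsequence, the mean of the estimator at $y=0$ is thus $\Phi(1)P(N\ge1)+o(1)$. The estimator vanishes when $N=0$, so it cannot converge in probability to $F^x(0)=1/2$.

Now let $a_n=r_{t_n}$ be nonincreasing and admissible. If $K_i=0$ for all $n<i\le2n$, then $\widehat F_D^x$ halves between times $n$ and $2n$. This event has vanishing probability for a.e. $x$. The union bound and Fatou's lemma give
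$$\liminf_n nP(\|X_1-X_2\|\le a_n)\ge1$$
for independent $X_1,X_2$. On the other hand, Markov's inequality gives
$$P(\|X_1-X_2\|\le r_t)\le e^{tr_t^2/2}\prod(1+2t\lambda_k)^{-1/2}=\exp\Big(-\tfrac12\sum f(t\lambda_k)\Big),$$
where $f(y)=\log(1+2y)-1+(1+y)^{-2}$. We have $f(0)=0$, $f'\ge0$ and $f(y)\ge\log y-1$. The last probability is therefore $O(t^{-M})$ for every $M$, and so $\log t_n=o(\log n)$.

Hence $t_{2n}/t_n\to1$ along a subsequence of the powers of two. Form $A$ as before from this subsequence. By (4.13), along it,
$$\frac1{2n}\sum_{i\le2n}\int T_{a_i}1_A\,d\mu\ge\frac12-o(1).$$
By Lemma 3.2, consistency at a.e. point would force the limit $\mu(A)\le1/4$. □

*Proof of Lemma 3.10.* Let $f\in C^1[0,1]$ vanish at both endpoints. We claim that
$$\sum_kf(u_k(e^s))=\frac{\log s}\theta\int_0^1f(u)\frac{du}p+O(\log\log s). \tag{4.14}$$
Since $u_k$ is eventually monotone in $k$, replacing the sum by an integral costs $O(1)$. Put $y=\theta k/\log k$. Then
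$$u=(1+e^{y-s})^{-1},\qquad|du|=p\,dy,\qquad dk/dy=\theta^{-1}\log y+O(\log\log y).$$
As $|f(u)|\le Ce^{-|y-s|}$, the range $|y-s|>s/2$ is negligible. On the remaining range, $dk/dy=\theta^{-1}\log s+O(\log\log s)$. This proves (4.14).

Taking $f=p$ and $f=p^2$ gives (A3). Next use $1/p=1/u+1/(1-u)$ and $1-p=(1+u^3)/(1+u)$ to obtain
$$\int_0^1g(1-p)\frac{du}p=-\frac12+\int_0^1\frac{\log(1+u)-\log(1+u^3)}u\,du=-\frac12+\frac23\cdot\frac{\pi^2}{12}=\theta_{\rm com}.$$
This gives the expansion of $I$.

The proof of Lemma 4.1 applies with sums replaced by integrals against $du/p$. It gives a fixed $\kappa>0$ whose pointwise minimizer $\sigma(u)$, with $v(u)=u^2\sigma(u)+1-u$, satisfies
$$\int_0^1g(\sigma)\frac{du}p=\int_0^1g(v)\frac{du}p=\theta_{\rm loc}.$$
Since $1-p<v<1$ on $(0,1)$, we have $0<\theta_{\rm loc}<\theta_{\rm com}$.

By the implicit function theorem, $\sigma$ and $v$ are $C^1$ on $[0,1]$, and both equal one at the endpoints. By (4.14), both $Q_1(\kappa)$ and $Q_2(\kappa)$ equal $(\theta_{\rm loc}/\theta)\log s+O(\log\log s)$. Inequality (4.3) gives the expansion of $J$. □
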